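# A Short Proof of Output Feedback Stabilization of Slowly Switched Linear Systems with Limited Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Wakaiki and Yamamoto on switched linear systems controlled through samples of the mode and of the quantized output. For stabilizable and observable modes, non-pathological sampling, and an odd number of quantization levels satisfying their data-rate bound, the theorem gives global asymptotic stability when the average dwell time is large enough. We restart a single-mode controller periodically and rescale the quantizer at each restart. The proof then reduces to showing that each switch adds at most one to the bound on the number of zoom-outs. It uses no Lyapunov function, no estimate of the error across a switch, and no separate initial stage. The minimum dwell time assumed in the original theorem is not needed.

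## I. Introduction

A controller connected to its plant by a digital channel receives finitely many symbols per unit time [1]. If the plant also switches among several modes [2], then between two samples the controller knows neither the state nor the equation that governs it.

For a single mode, Brockett and Liberzon [3] obtained asymptotic stability by zooming the quantizer in and out, and Liberzon [4] gave an output encoding with an explicit data rate. For switched systems, state feedback was treated in [6] under conditions on the dwell time and the average dwell time [5]. Wakaiki and Yamamoto [7] proved the corresponding theorem for output feedback. Later work has included disturbances [8] and delays [9]. Berger and Jungers [10] dispensed with the dwell time, in a setting where the encoder sees the full state and the designer chooses the sampling period and the data rate.

Most of the work in [7] comes from keeping the output inside the range of the quantizer. A first stage captures the state. After that, each switch is detected, and a bound on the estimation error is carried across the unknown switching time. Quadratic Lyapunov functions of the state and this bound are then compared from mode to mode.

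The purpose of this paper is to prove the theorem of [7] without these steps. We let the quantizer saturate, and we reset the state estimate to zero at regular intervals. Since zero is a quantization level, the state grows by at most a fixed factor between resets, whatever the switching signal and the scale of the quantizer. This is all that we need to know about a switch. Together with a count of zoom-outs, it also handles the unknown initial state and Lyapunov stability.

Several ingredients come from earlier work. The single-mode encoder and its analysis are essentially those of [4], and we include the proof. Zooming out again after the state is lost appears in [8], [11]. Rescaling once per fixed number of samples is used in [10], and a periodic magnitude test replaces an overflow symbol in [12]. A linear bound on the quantized value serves for intersample estimates in [13]. Our contribution is to combine these devices so that the switched case reduces to Lemmas 3.2 and 4.1 below.

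Section II states the problem and the theorem. Section III studies the closed loop between two resets. Section IV gives the zooming rule and proves convergence, and Section V proves Lyapunov stability. Section VI evaluates the constants in an example, and Section VII concludes.

*Notation:* We write $\mathbb Z_+$ for the non-negative integers, $|\cdot|$ for the maximum norm, and $\|\cdot\|$ for the induced matrix norm, that is, the largest absolute row sum. The stability properties below do not depend on the choice of norm. The left limit of $\xi$ at $t$ is $\xi(t^-)$.

## II. Stabilization from Sampled and Quantized Outputs

### A. Plant and Information Structure

The plant is

$$
\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x, \tag{1}
$$

with $x(t)\in\mathbb R^{\mathsf n}$, $u(t)\in\mathbb R^{\mathsf m}$, and $y(t)\in\mathbb R^{\mathsf p}$. The switching signal $\sigma$ takes values in a finite set $\mathcal P$ and is piecewise constant and right-continuous. It has $N_\sigma(t,s)$ switches in $(s,t]$.

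A sampling period $\tau_s>0$ and an odd positive integer $N$ are given. At each time $k\tau_s$, $k\in\mathbb Z_+$, the encoder reads $y$ and $\sigma$. It sends the controller the mode $\sigma(k\tau_s)$ and one of $N^{\mathsf p}$ symbols. Neither side knows a bound on $x(0)$.

### B. Main Result

The assumptions are those of [7], except that we impose no minimum dwell time.

**Assumption 2.1.** For each $p\in\mathcal P$, a gain $K_p$ making $A_p+B_pK_p$ Hurwitz is given. The pair $(C_p,A_p)$ is observable and $\tau_s$ is non-pathological for $A_p$, so that $(C_p,e^{A_p\tau_s})$ is observable.

**Assumption 2.2.** For some $\tau_a>0$ and $N_0\ge0$,

$$
N_\sigma(t,s)\le N_0+\frac{t-s}{\tau_a}\qquad(t>s\ge0). \tag{2}
$$

**Assumption 2.3.** Let $\eta_p$ be the least positive integer for which

$$
W_p=\begin{bmatrix}C_p\\ C_pe^{A_p\tau_s}\\ \vdots\\ C_pe^{A_p(\eta_p-1)\tau_s}\end{bmatrix}
$$

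has a left inverse, and fix such an inverse $W_p^\dagger$. With $h_p=\eta_p\tau_s$ and $F_p=e^{A_ph_p}W_p^\dagger$, we require

$$
\theta:=\frac1N\max_{p\in\mathcal P}\|F_p\|\,\|W_p\|<1. \tag{3}
$$

Since $\|W_p\|=\max_{0\le k<\eta_p}\|C_pe^{A_pk\tau_s}\|$, condition (3) is exactly the data-rate bound of [7].

**Theorem 2.4.** *Under Assumptions 2.1 and 2.3, there are a number $\tau^*$ and an encoding and control strategy for (1), both independent of $N_0$ and $\tau_a$, with the following properties whenever Assumption 2.2 holds with $\tau_a>\tau^*$.*

*Convergence to the origin: $x(t)\to0$ as $t\to\infty$, for all $x(0)\in\mathbb R^{\mathsf n}$ and $\sigma(0)\in\mathcal P$.*

*Lyapunov stability: for each $\varepsilon>0$ there is $\delta>0$ such that $|x(0)|<\delta$ implies $|x(t)|<\varepsilon$ for all $t\ge0$. The number $\delta$ depends on $\sigma$ only through $N_0$ and $\tau_a$.*

This contains [7, Theorem 2.4], which assumes in addition that switches are at least $\tau_s$ apart. The proof occupies Sections III–V and gives the value (11) for $\tau^*$.

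## III. Encoding and Control Between Resets

### A. Basic method

For $\mu>0$, let $Q_\mu$ round each coordinate of a vector to the nearest of the $N$ levels

$$
0,\ \pm2\mu,\ \pm4\mu,\ \dots,\ \pm(N-1)\mu,
$$

with ties broken toward zero. This map is defined for all vectors and has three properties:

- **(Q1)** If $|v|\le N\mu$, then $|v-Q_\mu(v)|\le\mu$.
- **(Q2)** For every $v$, we have $|Q_\mu(v)|\le2|v|$. Indeed, zero is a level, so $|v-Q_\mu(v)|\le|v|$.
- **(Q3)** If $N\ge3$, then $Q_\mu(v)=0$ exactly when $|v|\le\mu$.

The *basic method* has two parameters, a mode $p$ and a scale $\mu>0$. It keeps them fixed even if the plant switches. Measure time from its start, and call $[ih_p,(i+1)h_p)$ *block* $i$. The state estimate $\xi$ starts at $\xi(0)=0$, and within each block

$$
\dot\xi=(A_p+B_pK_p)\xi,\qquad u=K_p\xi. \tag{4}
$$

Stack the values of $y-C_p\xi$ at the $\eta_p$ sampling times of block $i$ into a vector $v_i$. The encoder transmits $q_i=Q_{\theta^i\mu}(v_i)$, and at the end of the block the estimate is corrected:

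$$
\xi((i+1)h_p)=\xi((i+1)h_p^-)+F_pq_i. \tag{5}
$$

Because rounding acts coordinatewise, $q_i$ is sent causally, as one of $N^{\mathsf p}$ symbols at each sampling time. Both sides compute $\xi$ from these symbols.

### B. Non-switched case

Put $w=\max_p\|W_p\|$.

**Lemma 3.1.** *There is a common integer multiple $T>0$ of the numbers $h_p$ such that, for all $p$ and $\mu$, the basic method has the following property. If $\sigma=p$ on $[0,T)$ and $|W_px(0)|\le\mu$, then $w|x(T)|\le\mu/2$.*

*Proof.* By causality we may suppose that $\sigma=p$ at all times. The error $\tilde x=x-\xi$ satisfies $\dot{\tilde x}=A_p\tilde x$ within each block. Since $e^{A_ph_p}=F_pW_p$, we obtain

$$
v_i=W_p\tilde x(ih_p),\qquad \tilde x((i+1)h_p)=F_p(v_i-q_i).
$$

We claim that $|v_i|\le N\theta^i\mu$. This holds for $v_0=W_px(0)$. If it holds for $i$, then (Q1) and (3) give

$$
|v_{i+1}|\le\|W_p\|\,\|F_p\|\,\theta^i\mu\le N\theta^{i+1}\mu .
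$$

It follows that $|\tilde x(t)|\le e^{\|A_p\|h_p}\|W_p^\dagger\|N\theta^i\mu$ on block $i$. Hence there are $c,\lambda>0$, independent of $p$, $\mu$, and $x(0)$, such that

$$
|\tilde x(t)|\le ce^{-\lambda t}\mu,\qquad \|e^{(A_p+B_pK_p)t}\|\le ce^{-\lambda t}\qquad(t\ge0).
$$

Now $\dot x=(A_p+B_pK_p)x-B_pK_p\tilde x$ and $x(0)=\tilde x(0)$. Variation of constants yields

$$
|x(t)|\le c^2\bigl(1+\|B_pK_p\|\,t\bigr)e^{-\lambda t}\mu ,
$$

so any sufficiently large multiple $T$ of $\tau_s\prod_p\eta_p$ will do. ∎

We fix such a $T$ from now on.

### C. Switched case

**Lemma 3.2.** *There is $M\ge1$ such that, for all $p$, $\mu$, $x(0)$, and all switching signals, the basic method gives*

$$
|x(t)|\le M|x(0)|\qquad(0\le t\le T). \tag{6}
$$

*Proof.* Within a block, the vector $X=(x,\xi)$ satisfies

$$
\dot X=\begin{bmatrix}A_\sigma&B_\sigma K_p\\0&A_p+B_pK_p\end{bmatrix}X .
$$

Let $\alpha$ be the largest norm of these finitely many matrices, and let $\bar C=\max_{p'\in\mathcal P}\|C_{p'}\|$. On block $i$ we have $|X(t)|\le R:=e^{\alpha h_p}|X(ih_p)|$, and therefore $|v_i|\le2\bar CR$. By (Q2), the jump in (5) has norm at most $4\|F_p\|\bar CR$. Thus over one block, including its final jump, $|X|$ grows by at most the factor

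$$
\gamma_p=\bigl(1+4\|F_p\|\bar C\bigr)e^{\alpha h_p}.
$$

Since $\xi(0)=0$, we have $|X(0)|=|x(0)|$, and (6) holds with $M=\max_p\gamma_p^{T/h_p}$. ∎

## IV. Zooming In and Out

### A. Zooming rule

We can now describe the whole strategy. Put $L=2M$, fix any $\mu_0>0$, and call $[jT,(j+1)T)$ *frame* $j$. At the start of frame $j$, reset $\xi$ to zero and run the basic method with mode $\sigma(jT)$ and scale $\mu_j$.

Set $f_j=0$ if the vector $q_0$ sent in the first block of the frame is zero. Otherwise set $f_j=1$, which we call a *zoom-out*. The next scale, known to both sides, is

$$
\mu_{j+1}=\tfrac12L^{2f_j}\mu_j. \tag{7}
$$

### B. Number of zoom-outs

For the analysis, write $x_j=x(jT)$ and $s_j=N_\sigma((j+1)T,jT)$. Let $k_j$ be the least integer in $\mathbb Z_+$ such that

$$
r_j:=\frac{w|x_j|}{\mu_j}\le L^{k_j}. \tag{8}
$$

Thus $k_j$ measures how far the state exceeds the current scale.

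**Lemma 4.1.** *For every $j\in\mathbb Z_+$,*

$$
k_{j+1}+f_j\le k_j+s_j. \tag{9}
$$

*Proof.* By (6) and (7),

$$
r_{j+1}\le Lr_j\ \text{ if }f_j=0,\qquad r_{j+1}\le r_j/L\ \text{ if }f_j=1. \tag{10}
$$

So $k_{j+1}\le k_j+1$ in the first case and $k_{j+1}\le k_j$ in the second. This proves (9) when $s_j\ge1$.

Suppose that $s_j=0$ and $N\ge3$, and let $p=\sigma(jT)$. In the first block of the frame, $\xi$ and $u$ vanish, so $q_0=Q_{\mu_j}(W_px_j)$. We apply (Q3).

- If $f_j=0$, then $|W_px_j|\le\mu_j$. Lemma 3.1 gives $w|x_{j+1}|\le\mu_j/2=\mu_{j+1}$, and hence $k_{j+1}=0$.
- If $f_j=1$, then $w|x_j|\ge|W_px_j|>\mu_j$. Thus $k_j\ge1$, and (10) gives $k_{j+1}\le k_j-1$.

There remains the degenerate case $s_j=0$, $N=1$. Here $f_j=0$ and $u=0$, so the trajectory does not depend on the scale. We may therefore apply Lemma 3.1 with $\mu=L^{k_j}\mu_j$. It gives $w|x_{j+1}|\le L^{k_j}\mu_{j+1}$, that is, $k_{j+1}\le k_j$. ∎

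### C. Convergence to the origin

Let $n_j=f_0+\dots+f_{j-1}$ be the number of zoom-outs before frame $j$. Summing (9) and using (2), we find

$$
k_j+n_j\le k_0+N_0+jT/\tau_a .
$$

By (8) and (7),

$$
w|x_j|\le L^{k_j}\mu_j=L^{k_j+2n_j}\,2^{-j}\mu_0\le L^{2(k_0+N_0)}\rho^j\mu_0,\qquad \rho:=\tfrac12L^{2T/\tau_a}.
$$

We have $\rho<1$ precisely when

$$
\tau_a>\tau^*:=2T\log_2(2M). \tag{11}
$$

Lemma 3.2 extends the estimate to the whole frame:

$$
|x(t)|\le\frac{M\mu_0}{w}\,L^{2(k_0+N_0)}\rho^j\qquad(jT\le t\le(j+1)T). \tag{12}
$$

Hence under (11) the state converges to zero exponentially from every initial condition. Neither $T$ nor $M$ involves $N_0$ or $\tau_a$, so the same is true of $\tau^*$ and of the strategy.

## V. Lyapunov Stability

As in [6], [7], we treat late and early times separately. Assume (11), and let $\varepsilon>0$. Choose $J\in\mathbb Z_+$ so that $(M\mu_0/w)L^{2N_0}\rho^J<\varepsilon$, and put

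$$
\delta=\min\{\mu_0/w,\ \varepsilon M^{-J}\}.
$$

Let $|x(0)|<\delta$. Then $k_0=0$, and (12) gives $|x(t)|<\varepsilon$ for $t\ge JT$. For $t\le JT$, Lemma 3.2 applied to each of the first $J$ frames gives $|x(t)|\le M^J|x(0)|<\varepsilon$. This completes the proof of Theorem 2.4. ∎

**Remark 5.1.** The theorem in [7] asserts the existence of a threshold for $\tau_a$, and its proof yields a particular value, condition (41) there. Our value (11) belongs to a different strategy. We do not claim that it is as small, and it may be much larger, because Lemma 3.2 charges each switch with the worst growth over an entire frame.

## VI. Numerical Example

To illustrate the constants, take the scalar plant with $A_1=A_2=0$, $B_1=-1$, $B_2=1$, and $C_1=C_2=1$. It is shown in [10] that no finite data rate stabilizes this plant under arbitrary switching. Let $K_p=-B_p$, $\tau_s=\ln2$, and $N=3$. Then $W_p=F_p=1$ and $\theta=1/3$.

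In the setting of Lemma 3.1,

$$
x((i+1)\tau_s)=\tfrac12\bigl(x(i\tau_s)+\tilde x(i\tau_s)\bigr),
$$

where $|x(0)|=|\tilde x(0)|\le\mu$ and $|\tilde x(i\tau_s)|\le3^{1-i}\mu$. For $i=1,2,3,4$, the ratio $|x(i\tau_s)|/\mu$ is therefore at most $1$, $1$, $2/3$, and $7/18$, respectively. We may thus take $T=4\ln2$.

In Lemma 3.2 we have $\alpha=1$, $\gamma_p=10$, and $M=10^4$. Hence $\tau^*=8\ln(2\cdot10^4)<80$. One strategy stabilizes the plant for all $\tau_a\ge80$ and all $N_0$, even if several switches fall within a single sampling interval.

## VII. Concluding Remarks

We have proved the stabilization theorem of [7] with the same sampling period, alphabet, and feedback gains, and without its minimum dwell time. The proof consists of a decay estimate for one mode, a growth bound valid for all switching signals, and the counting inequality (9). We have not tried to optimize the threshold on the average dwell time.
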